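\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib,booktabs,makecell,graphicx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hhat}{\widehat{\mathcal{H}}_1}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf Balanced Score Inversion for Finite-Sample False Discovery Rate Control with an Unknown Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
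\maketitle

\begin{abstract}
Control of the false discovery rate (FDR) in high-dimensional variable selection usually requires a model for the covariates, a parametric model for the response, or an asymptotic argument under weak dependence. We show that none of these is needed when the response increases stochastically with an index of at most $k$ covariates. Our procedure, balanced score inversion, controls the FDR for every sample size and every design. It knows neither the link nor the response distribution, and the index may be nonlinear. In regular models with a linear index and $k\log(np)=o(n)$, it finds nearly all of any $s$ coefficients that exceed
$$(1+\varepsilon)\sqrt{\frac{2\log(p/s)}{n\lambda\bar I}}+C\,\frac{k\log(np)}{n\sqrt s},$$
where $\bar I$ is the Fisher information of the unknown model and $\lambda$ is a lower bound on conditional variances of the covariates. The constant in the first term cannot be lowered even if both distributions are known. The order of the second term cannot be lowered when $k\le p^{1-c}$ and $k\log p\le n^{1-c}$, even if $p$ is much smaller than $n$. These results strengthen the asymptotic guarantees stated for bi-Gaussian mirrors by Wu, Yuan and Jiang, whose FDR theorem we show to fail in its stated generality. The procedure does not run in polynomial time.
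\end{abstract}

\section{Introduction}

Regression data with thousands of covariates are now routine. The analyst usually wants a short list of the covariates that matter, together with a guarantee that few entries of the list are spurious.

For a covariate vector $X\in\R^p$ and a response $Y\in\R$, the task is to test
\begin{equation}\label{CI}
H_{0j}: Y\perp X_j\mid X_{-j},\qquad j=1,\dots,p.
\end{equation}
Write $\cH_0$ for the set of {\it nulls} and $\cH_1$ for the set of {\it non-nulls}. A selected set $\Hhat$ has false discovery proportion and false discovery rate
$$\mathrm{FDP}=\frac{|\Hhat\cap\cH_0|}{|\Hhat|\vee1},\qquad \mathrm{FDR}=\E(\mathrm{FDP}).$$
Given valid p-values, the FDR can be held at a level $q$ by the procedure of \citet{BH}, or under arbitrary dependence by that of \citet{BY}. In high-dimensional regression such p-values are hard to obtain. Three groups of methods address this difficulty.

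\underline{\bf The Knockoff-Type Methods}. The filter of \citet{BC} and the conditional calibration of \citet{FL} control the FDR in finite samples for a fixed design, in the Gaussian linear model with $p<n$. Model-X knockoffs \citep{MX} leave the response unrestricted. They need the law of $X$, or a suitable parametric model for it \citep{HJ}. Some structure is unavoidable, since conditional independence cannot be tested in general \citep{SP}.

\underline{\bf The Mirror-Type Methods}. Gaussian mirrors \citep{GM} and data splitting \citep{DSa,DSb} compare the two tails of a statistic that is roughly symmetric under the null. Their guarantees are asymptotic and assume weak dependence. \citet{Zhang} shows that such thresholds can fail badly under strong dependence. \citet{WYJ} introduced bi-Gaussian mirrors (BGM) for the model $\E(Y\mid X)=g(X^\top\beta)$ with a known link $g$. Their main theorem asserts asymptotic FDR control from sup-norm consistency of the coefficient estimates and weak dependence of the null statistics. Their second theorem asserts that the power tends to one when all signals are of larger order than the estimation error.

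\underline{\bf The Debiasing-Type Methods}. Debiased estimators give asymptotic FDR control in linear models \citep{JJ} and in logistic models \citep{MCL}. The latter result needs sparsity $o(\sqrt n)$ for the coefficients and for the rows of the precision matrix. For an unknown link, \citet{EBR} obtain asymptotic inference under elliptical designs, with similar sparsity conditions when the covariance is unknown. Other work on unknown links includes \citet{NLC}, \citet{ZX} and \citet{SUI}, again under assumptions on the law of the covariates. We know of no earlier procedure that has both finite-sample FDR control and a power guarantee when the link and the covariate law are both unknown.

In this paper, we construct such a procedure and call it balanced score inversion (BSI). We prove three results.
\begin{enumerate}
\item[(i)] BSI controls the FDR for all $n$ and $p$ and for every design, provided that the response increases stochastically with an index of complexity at most $k$ (Theorem~\ref{thm:fdr}). Compared with the main theorem of \citet{WYJ}, the limit, the consistency assumption, the weak dependence assumption and the known link are all removed. A change of procedure is needed, because that theorem fails as stated (Proposition~\ref{prop:bgm}).
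\item[(ii)] In regular models with a linear index, BSI reaches the signal threshold displayed in the abstract (Theorem~\ref{thm:power}). When $s\asymp k$ and $p/k\ge n^c$, the second term is negligible in the whole range $k=o(n/\log p)$.
\item[(iii)] Both terms of the threshold are necessary (Theorems~\ref{thm:const} and~\ref{thm:price}). The second is present even for $p\ll n$, where the Gaussian linear model has no such term.
\end{enumerate}

Several ingredients are borrowed. Simultaneous bounds on false discoveries by test inversion are due to \citet{GW} and \citet{GS}. Mixtures of likelihood ratios and of e-values are used as in \citet{WRB} and \citet{VW}. Weights that balance a class of regression errors come from \citet{HW}. \citet{Gu} show that such weights reduce the bias to the square of the estimation error, and we use the same mechanism. Learning the score on a vanishing fraction of the sample goes back to \citet{Bickel}, and our pilot fit is a sparse version of the estimator of \citet{BDJ}. The threshold $\sqrt{2\log(p/s)}$ is known in the Gaussian sequence model \citep{AC,ACR}. A term $k\log p/n$ appears in the lower bound of \citet{CG} for one linear coefficient when $k\le p^{1/2-c}$. Matching moments along a hidden direction is a device of \citet{DKS}. Table~\ref{tab} compares the guarantees.

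\begin{table}[t]
\centering
\caption{Scope of the FDR guarantees, and computational cost.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{lccccc}
\toprule
Method & \makecell{Finite\\sample} & \makecell{No model or dependence\\condition for $X$} & \makecell{Unknown link and\\response law} & $p>n$ & \makecell{Practical\\algorithm}\\
\midrule
BSI & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\times$\\
\citet{BC} & $\checkmark$ & $\checkmark$ & $\times$ & $\times$ & $\checkmark$\\
\citet{MX} & $\checkmark$ & $\times$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
\citet{MCL}, \citet{DSb} & $\times$ & $\times$ & $\times$ & $\checkmark$ & $\checkmark$\\
\citet{WYJ}, as stated & $\times$ & $\times$ & $\times$ & $\checkmark$ & $\checkmark$\\
\bottomrule
\end{tabular}}
\end{table}

Section 2 defines the model and the procedure, and states the results on FDR and power. Section 3 gives the lower bounds, and Section 4 concludes. Complete proofs are in the supplementary materials at the end.

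\section{Methodology and theoretical properties}

\subsection{Model setup and hypothesis testing}

Let $\bm X$ be the design matrix with rows $x_1^\top,\dots,x_n^\top$, where $n\ge4$, and let $1\le k\le p$ be given. The Euclidean norm is $\|\cdot\|$. For $B\subset\{1,\dots,p\}$, the vector $\beta_B\in\R^p$ equals $\beta$ on $B$ and zero elsewhere.

For each set $S$ with $|S|\le k$, fix a class $\cF_S$ of real functions of the coordinates in $S$. We require that $\cF_S$ contain the linear functions of these coordinates, and that the sets $\{(x,x'):f(x)>f(x')\}$, $f\in\cF_S$, have VC dimension at most $k$. The linear functions alone qualify. So does any vector space of dimension at most $k$ that contains them, which allows interactions and splines.

We assume that, given $\bm X$, the responses are independent and
\begin{equation}\label{model}
Y_i\sim F_{f(x_i)},\qquad f\in\cF_S,\quad |S|\le k.
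\end{equation}
Here $F=(F_t)_{t\in\R}$ is an unknown family of laws on $\R$ such that
$$G_c(t):=F_t\big((c,\infty)\big)\quad\text{is nondecreasing in $t$ for every $c$.}$$
No continuity or moments are assumed. Covariates outside $S$ satisfy \eqref{CI}, and we put $\cH_1=S$ and $\cH_0=S^c$. If the law of the data has several representations, our FDR guarantee holds for each of them. For $f(x)=x^\top\beta$ we take $S=\{j:\beta_j\ne0\}$. Under Assumptions~\ref{as:F} and~\ref{as:X} below, this is exactly the set on which \eqref{CI} fails; see \eqref{rho-lower}.

Model \eqref{model} contains all exponential-family generalized linear models with a monotone link and constant dispersion. It also contains linear and monotone transformation models with arbitrary i.i.d.\ errors. If $Y_i\in[0,1]$ and only $\E(Y_i\mid\bm X)=g(x_i^\top\beta)$ is assumed, with $g$ monotone, then replacing $Y_i$ by a Bernoulli$(Y_i)$ draw gives \eqref{model}. A bare mean model with unbounded responses is not covered. It admits no useful finite-sample test, for the reason given by \citet{BS}.

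\subsection{The bi-Gaussian mirrors revisited}

For $m=1,2$, BGM replaces column $j$ by the two columns $\bm X_{\cdot j}\pm\bm\zeta_j^{(m)}$, where the $\bm\zeta_j^{(m)}$ are independent standard Gaussian vectors. From the fitted coefficients $\widehat\beta^{\pm}_{j(m)}$ and an initial estimate $\widehat\beta_j$, it forms
$$W_j^{(m)}=4|\widehat\beta^+_{j(m)}\widehat\beta^-_{j(m)}|,\qquad \widehat\gamma_j=(1+|\widehat\beta_j|)^{-\kappa},\qquad M_j=W_j^{(1)}-\widehat\gamma_jW_j^{(2)}.$$
It selects $\{j:M_j>\tau\}$, where $\tau$ is the infimum of all $t>0$ with
\begin{equation}\label{bgm}
\#\{j:M_j<-t\}+\#\{j:t\le M_j<t/\widehat\gamma_j\}\le q\,\big(\#\{j:M_j>t\}\vee1\big).
\end{equation}
Theorem 1 of \citet{WYJ} assumes that all estimates have sup-norm error $O_P(\delta)$ with $\delta\to0$. It also assumes that the $M_j$ are continuous and that $\Var(\sum_{j\in\cH_0}\I\{M_j>t\})=O(|\cH_0|^a)$ for some $a<2$.

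\begin{proposition}\label{prop:bgm}
For every $q\in(0,1)$ and $\kappa\ge1$, there are estimators satisfying these assumptions for which the FDR of BGM at $\beta=0$ tends to one as $p\to\infty$.
\end{proposition}

A consistent estimator can have a bias as large as the fluctuation created by the mirrors. Our procedure therefore does not rely on the accuracy of any estimator for its validity.

\subsection{The balanced score statistics}

Put
$$L=\lceil n^{1/3}\rceil,\qquad D=k\log\{(p+1)n^2\}+L\log(n+1).$$
The first $n_1=\min\{\lceil\sqrt{nD}\rceil,\lfloor n/2\rfloor\}$ observations form a pilot sample. The others, indexed by $\cI$, form the main sample. For a set $B$ of covariates, let
$$\cM_B=\big\{(g(f(x_i)))_{i\in\cI}:\ g:\R\to[0,1]\text{ nondecreasing},\ f\in\cF_S,\ |S|\le k,\ S\cap B=\emptyset\big\},$$
and let $\cN_B=\cM_B\cap\{0,1/L,\dots,1\}^{\cI}$. Both sets depend only on the columns outside $B$.

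\begin{lemma}\label{lem:net}
We have $|\cN_B|\le e^D$. Every $m\in\cM_B$ is a convex combination of points of $\cN_B$ that lie within distance $\sqrt D$ of $m$.
\end{lemma}

We now define a finite family of statistics $W$, with weights $\omega_W$ whose sum is at most one.

{\bf Global statistics.} Fix an enumeration of the rationals. For the $a$-th rational $c$, with $a\le n$, let $Z(c)=(\I\{Y_i>c\})_{i\in\cI}$. For each ordered pair of distinct points $m,m'\in\cN_\emptyset$, set
\begin{equation}\label{global}
W=4\sqrt D\,\frac{\langle m-m',Z(c)\rangle}{\|m-m'\|},\qquad \omega_W=2^{-a-1}e^{-2D}.
\end{equation}

{\bf Local statistics.} A {\it rule} consists of rational numbers $c_0,\dots,c_r$, polynomials $\psi_1,\dots,\psi_r,A$ with rational coefficients, and an integer $K\ge4$. It defines a working score
$$\psi(u,y)=\sum_{l=1}^r\psi_l(u)\I\{y>c_l\}.$$
The polynomial $A$ is a guess at the rate at which the mean of this score moves with the index. Fix an enumeration of the rules. We define one statistic for each choice of the following:
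\begin{itemize}
\item the $a$-th rule, where $a\le n$;
\item a set $B$ with $1\le|B|\le k$, and an integer $1\le h\le n$;
\item a vector $b$ from a fixed $(2^hn^{-1/2}/K)$-net of the ball of radius $2^hn^{-1/2}$ in the vectors supported on $B$. We take a net with at most $(3K)^{|B|}$ points.
\end{itemize}

Let $\widehat u_B$ be a least squares fit of $\I\{Y>c_0\}$ on the pilot sample, over the functions $x\mapsto g(x^\top\theta)$ with $g:\R\to[0,1]$ nondecreasing, $\|\theta\|_0\le k$ and $\theta_B=0$. It exists because the fitted values range over a finite union of polytopes. Write $\widehat u_i=\widehat u_B(x_i)$ for $i\in\cI$. Define the imbalance of $v\in\R^{\cI}$ by
$$\Delta_B(v)=\max\big\{\langle v,m-m'\rangle:\ m,m'\in\cN_B,\ \|m-m'\|\le K\sqrt D\big\}.$$
Let $w$ maximize
\begin{equation}\label{program}
Q(w)=\sum_{i\in\cI}w_iA(\widehat u_i)\,x_i^\top b-\frac12\|w\|^2-\sum_{l=1}^r\Delta_B\big((w_i\psi_l(\widehat u_i))_{i\in\cI}\big)
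\end{equation}
subject to $\|w\|_\infty\le K\|b\|$. The balanced score statistic and its weight are
\begin{equation}\label{local}
W=\sum_{i\in\cI}w_i\psi(\widehat u_i,Y_i),\qquad \omega_W=2^{-a-1-h-|B|}\binom p{|B|}^{-1}(3K)^{-|B|}.
\end{equation}

The first two terms of \eqref{program} reward sensitivity to an effect $b$. The last term penalizes sensitivity to changes that a model without $B$ could produce. The residual of $x^\top b$ given the other covariates does well on both counts. We never estimate this residual, and use only the fact that $w$ does at least as well. Throughout, ties are broken by fixed measurable rules, and for random designs the classes $\cF_S$ are assumed to satisfy the usual measurability conditions.

\subsection{An inversion procedure for FDR control}

A {\it candidate} $\nu=(F,S,f)$ is any instance of model \eqref{model}. Let $\E_\nu$ denote expectation over the main-sample responses under $\nu$, with $\bm X$ and the pilot sample held fixed. Put $\alpha=q/\{2\log(ep)\}$, and define
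\begin{equation}\label{conf}
\cC=\Big\{\nu:\ \sum_W\omega_W\frac{e^W}{\E_\nu e^W}<\frac1\alpha\Big\},\qquad V(R)=\max_{\nu\in\cC}|R\setminus S(\nu)|.
\end{equation}
If $\cC$ is empty, set $V(R)=|R|$. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}
\caption{The BSI procedure for FDR control}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The data, the bound $k$, the classes $\cF_S$, and the level $q\in(0,1)$.}
Compute the pilot fits $\widehat u_B$ and solve the programs \eqref{program}.

Compute the statistics \eqref{global} and \eqref{local} on the main sample.

Form $\cC$ and $V$ by \eqref{conf}.

\Output{A largest set $\Hhat$ with $V(\Hhat)\le(q-\alpha)|\Hhat|$.}
\end{algorithm}

\begin{theorem}\label{thm:fdr}
Under model \eqref{model}, for all $n,p,k$ and every design $\bm X$,
$$\P\big(|R\cap\cH_0|\le V(R)\text{ for all }R\mid\bm X\big)\ge1-\alpha.$$
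Consequently, Algorithm~\ref{alg} satisfies
$$\P(\mathrm{FDP}>q\mid\bm X)\le\alpha\qquad\text{and}\qquad\E(\mathrm{FDP}\mid\bm X)\le q.$$
\end{theorem}

The first bound is simultaneous in $R$. It therefore also certifies a set chosen by any other method, including BGM with a data-driven $\kappa$. Validity follows quickly from the construction. The work lies in showing that protection against so many models leaves the power intact.

For a nonempty set $\cT\subset\cH_1$, define $\mathrm{Power}(\cT)=\E|\Hhat\cap\cT|/|\cT|$. From now on limits are taken as $n\to\infty$, with $q$ fixed. Write $\mu(c)=(G_c(f(x_i)))_{i\in\cI}$ for the true model, and $m_\nu(c)$ for the same vector under a candidate $\nu$.

\begin{lemma}\label{lem:max}
For every set $\cT$, we have $|\cT\setminus\Hhat|\le2V(\cT)/q$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Fix a rational $c$. With probability tending to one, $\|m_\nu(c)-\mu(c)\|\le8\sqrt D$ for all $\nu\in\cC$.
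\end{lemma}

These lemmas give a first result on power, which holds for nonlinear indices and needs no regularity.

\begin{proposition}\label{prop:nonlin}
Suppose that \eqref{model} holds with i.i.d.\ rows. Fix a rational $c$, and let $\rho(B)=\E\Var\{G_c(f(X))\mid X_{-B}\}$. With probability tending to one, $S(\nu)$ meets $B$ for every $\nu\in\cC$ and every $B\subset\cH_1$ with $\rho(B)\ge400D/n$. If this inequality holds for all $B\subset\cT$ with $|B|\ge\gamma|\cT|$, then $\mathrm{Power}(\cT)\ge1-2\gamma/q-\alpha-o(1)$.
\end{proposition}

For the sharp result we need three assumptions, in which $C_0$ and $\lambda$ are fixed positive constants. The procedure uses none of them.

\begin{assumption}[Regular response]\label{as:F}
The index is $f(x)=x^\top\beta$ with $\|\beta\|\le C_0$. The family $F$ does not depend on $n$. It has densities $\varphi_t$ with respect to a $\sigma$-finite measure, and $t\mapsto\sqrt{\varphi_t}$ is continuously differentiable in $L^2$. Its Fisher information satisfies $I(t)\le C_0e^{C_0|t|}$. Each $G_c$ has a bounded derivative, and $G_{c_0}'>0$ everywhere for some rational $c_0$.
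\end{assumption}

Logistic, probit and Poisson regression satisfy these conditions. So does linear regression with any positive error density of finite Fisher information, such as the Gaussian or the Cauchy.

\begin{assumption}[Non-null covariates]\label{as:X}
The rows are i.i.d.\ copies of $X$. For every $B\subset\cH_1$ and every unit vector $v$ supported on $B$,
$$\E\exp\{(v^\top X)^2/C_0\}\le2\qquad\text{and}\qquad\Var(v^\top X\mid X_{-B})\ge\lambda\quad\text{a.s.}$$
\end{assumption}

The null covariates may be heavy-tailed and arbitrarily dependent among themselves. The conditional means $\E(X_B\mid X_{-B})$ need not be linear, sparse or estimable. The variance bound holds whenever $X$ is the sum of an arbitrary vector and an independent vector with independent coordinates of variance $\lambda$. In particular, it holds for $N(0,\Sigma)$ with $\Sigma\succeq\lambda\bm I_p$.

\begin{assumption}[Dimensions]\label{as:dim}
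We have $k\log(np)=o(n)$. The set $\cT\subset\cH_1$ has size $s\ge1$, and $p/s\to\infty$.
\end{assumption}

Let $\bar I=\E I(X^\top\beta)$. Under these assumptions, $\bar I$ is bounded away from zero and infinity.

\begin{theorem}\label{thm:power}
Suppose that model \eqref{model} and Assumptions~\ref{as:F}--\ref{as:dim} hold. For each $\varepsilon\in(0,1)$ there is a constant $C_*=C_*(\varepsilon,q,F,C_0,\lambda)$ such that, if
\begin{equation}\label{signal}
\min_{j\in\cT}|\beta_j|\ge(1+\varepsilon)\sqrt{\frac{2\log(p/s)}{n\lambda\bar I}}+C_*\frac{k\log(np)}{n\sqrt s},
\end{equation}
then $\liminf\mathrm{Power}(\cT)\ge1-\varepsilon$. In particular, if $k^2\log^2(np)=o\{ns\log(p/s)\}$, then the first term of \eqref{signal} alone, with any fixed $\varepsilon$, gives $\mathrm{Power}(\cT)\to1$.
\end{theorem}

The non-nulls outside $\cT$ may be arbitrarily weak. Now take $\cT=\cH_1$, with $s\asymp k$ and $p/k\ge n^c$ for some $c>0$. The last condition of the theorem then follows from Assumption~\ref{as:dim}. In this case an explicit constant multiple of $\sqrt{\log(p/s)/n}$ is enough, whereas \citet{WYJ} require a diverging multiple of the sup-norm estimation error.

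\section{Optimality of the signal strength}

The first lower bound applies even to procedures that know $F$, $s$ and the law of $X$.

\begin{theorem}\label{thm:const}
Consider the logistic model or the Gaussian linear model, with $X\sim N(0,\lambda\bm I_p)$, $p/s\to\infty$ and $s\log(p/s)=o(n)$. Fix $\varepsilon\in(0,1)$. Let $\Theta$ consist of the vectors with $s$ nonzero entries, all equal to $(1-\varepsilon)\sqrt{2\log(p/s)/\{n\lambda I(0)\}}$. Any procedure with $\limsup\sup_\Theta\mathrm{FDR}\le q$ has $\limsup\inf_\Theta\mathrm{Power}(\cH_1)\le q$.
\end{theorem}

On $\Theta$ we have $\bar I\to I(0)$, so the constant in the first term of \eqref{signal} is sharp. The next result concerns the second term. It asks much less of a procedure than Theorem~\ref{thm:fdr} provides. Let $\mathcal P_k$ be the set of models with a binary response, a $k$-sparse linear index, a smooth increasing link, and i.i.d.\ rows whose density lies between $1/2$ and $3/2$ times that of $N(0,\bm I_p)$.

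\begin{theorem}\label{thm:price}
For each $c\in(0,1)$ there is $\delta>0$ with the following property. Suppose that
$$k\le p^{1-c},\qquad k\log p\le n^{1-c},\qquad 1\le s\le k^2(\log p)/n.$$
Let a procedure satisfy $\limsup\sup_{\mathcal P_k}\mathrm{FDR}\le q$. Then there are logistic models with $X\sim N(0,\bm I_p)$, $\|\beta\|_0\le k$, $\|\beta\|\to0$, and $s$ coefficients equal to $\delta k\log p/(n\sqrt s)$, under which
$$\limsup\P(\Hhat\ne\emptyset)\le q.$$
\end{theorem}

If $s>k^2(\log p)/n$, then $k\log p/(n\sqrt s)<\sqrt{\log p/n}$ and Theorem~\ref{thm:const} gives the larger bound. Also, $\log(np)=O(\log p)$ if $p\ge n^{1/3}$, and $k\log(np)=o(\sqrt n)$ otherwise. Hence, when $p\to\infty$, $s\le k\le p^{1-c}$ and $k\log p\le n^{1-c}$, the smallest signal that can be found under FDR control has the exact order
$$\sqrt{\frac{\log p}n}+\frac{k\log p}{n\sqrt s}.$$

The results also determine a phase transition without sparsity. Let $k=p\asymp n^{a}$ and $s\asymp n^{a'}$, with $0\le a'<a<1$. If $a'>2a-1$, BSI reaches the threshold of Theorem~\ref{thm:const}. If $a'<2a-1$, no valid procedure reaches even its order. To see this, apply Theorem~\ref{thm:price} with $\lfloor p^{1-c}\rfloor$ in place of $k$ and $c$ small. In the Gaussian linear model with a standard Gaussian design, by contrast, $t$-tests with the correction of \citet{BY} reach the order $\sqrt{\log p/n}$ for every such $s$.

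\section{Concluding remarks}

Stochastic monotonicity in an index of bounded complexity is enough for finite-sample FDR control under every design. When signals are numerous, this generality costs nothing to first order. When they are few, its cost is the term $k\log p/(n\sqrt s)$.

Algorithm~\ref{alg} searches over exponentially many supports and orderings. It shows what is statistically possible but is not practical, and we report no numerical study. We do not know whether a polynomial-time procedure can satisfy Theorems~\ref{thm:fdr} and~\ref{thm:power} together. For $k=p^{1-o(1)}$, our bounds on the second term agree only up to a factor $p^{o(1)}$.

\section*{Supplementary materials}

We use the following standard facts \citep{DL,Versh}.
\begin{itemize}
\item {\it Hoeffding.} Let $U$ be a sum of independent centered variables whose ranges have lengths $r_i$. Then $\log\E e^U\le\sum r_i^2/8$ and $\P(U\ge t)\le\exp(-2t^2/\sum r_i^2)$.
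\item {\it Chernoff.} A sum $U$ of independent $[0,1]$-valued variables has $\P(U\le\E U/2)\le e^{-\E U/8}$.
\item {\it Bernstein.} A sum $U$ of at most $n$ independent centered variables with sub-exponential norm at most $\sigma$ has $\P(|U|\ge n\sigma\tau)\le2e^{-cn\tau^2}$ for $0<\tau\le1$, where $c$ is absolute.
\item {\it Sauer and Vapnik--Chervonenkis.} A class of VC dimension at most $k$ has at most $(N+1)^k$ traces on $N$ points. If a class has at most $T$ traces on any $N$ points, then the expected largest deviation of its empirical frequencies in an i.i.d.\ sample of size $N$ is $O(\sqrt{\log(2T)/N})$.
\end{itemize}

\subsection*{S.1\quad Proof of Proposition~\ref{prop:bgm}}

Let $\delta\to0$. Let $U_{jm}$ be the standard normal distribution function evaluated at the first entry of $\bm\zeta_j^{(m)}$. These variables are i.i.d.\ uniform. Take
$$\widehat\beta_j=\delta,\qquad\widehat\beta^+_{j(m)}=\delta/2,\qquad\widehat\beta^-_{j(m)}=\delta(1+2\kappa\delta U_{jm})/2,$$
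and set the other fitted coefficients to zero. At $\beta=0$ all errors are $O(\delta)$. (Any estimator with error $o_P(\delta)$ can be altered to return these values whenever all its outputs are below $\delta$ in absolute value. It then has error $O_P(\delta)$ at every $\beta$.)

The $M_j$ are i.i.d.\ and continuous, so the variance condition holds with $a=1$. Uniformly in $j$,
$$M_j=\kappa\delta^3\{1+2U_{j1}-2U_{j2}+O(\delta)\}.$$
At $t=2\kappa\delta^3$, the three counts in \eqref{bgm} are $0$, $o_P(p)$ and $p/8+o_P(p)$. With probability tending to one, therefore, $\tau\le t$ and the selected set is nonempty. All its elements are null. \qed

\subsection*{S.2\quad Proofs of Lemma~\ref{lem:net}, Theorem~\ref{thm:fdr} and Lemma~\ref{lem:max}}

{\it Lemma~\ref{lem:net}.} There are at most $(p+1)^k$ sets $S$. By Sauer's lemma applied to ordered pairs of rows, each $\cF_S$ induces at most $n^{2k}$ weak orderings of the rows. A point $m\in\cN_B$ is determined by such an ordering and the $L$ counts $\#\{i:m_i\ge l/L\}$. Hence $|\cN_B|\le e^D$.

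For $m\in\cM_B$ and $z\in[0,1)$, the vector with entries $\lfloor Lm_i+z\rfloor/L$ lies in $\cN_B$. Its distance from $m$ is at most $\sqrt n/L\le\sqrt D$, and its average over $z$ is $m$. \qed

\medskip
{\it Theorem~\ref{thm:fdr}.} Condition on $\bm X$ and the pilot sample. For the true $\nu$, each ratio $e^W/\E_\nu e^W$ has mean one. Since $\sum\omega_W\le1$, Markov's inequality gives $\P(\nu\notin\cC)\le\alpha$. If $\nu\in\cC$, then $|R\cap\cH_0|\le V(R)$ for all $R$, and so $\mathrm{FDP}\le q-\alpha$. It follows that $\E(\mathrm{FDP}\mid\bm X)\le(q-\alpha)+\alpha$. \qed

\medskip
{\it Lemma~\ref{lem:max}.} The function $V$ is subadditive. If $(q-\alpha)|\cT\setminus\Hhat|>V(\cT)$, then $\Hhat\cup\cT$ is strictly larger than $\Hhat$ and
$$V(\Hhat\cup\cT)\le V(\Hhat)+V(\cT)\le(q-\alpha)|\Hhat\cup\cT|.$$
This contradicts the choice of $\Hhat$. Finally, $q-\alpha\ge q/2$. \qed

\subsection*{S.3\quad Proofs of Lemma~\ref{lem:loc} and Proposition~\ref{prop:nonlin}}

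{\it Lemma~\ref{lem:loc}.} Let $v$ range over the at most $e^{2D}$ unit vectors $(m-m')/\|m-m'\|$ in \eqref{global}. For large $n$, the statistics for $c$ are included and have $\log\{1/(\alpha\omega_W)\}\le6D$. Hoeffding's inequality gives $\log\E_\nu e^W\le\E_\nu W+2D$. Every $\nu\in\cC$ therefore satisfies $W-\E_\nu W\le8D$, that is,
$$\langle v,Z(c)-m_\nu(c)\rangle\le2\sqrt D\quad\text{for all }v.$$
Outside an event of probability $e^{2D-8D}$, we also have $\langle v,Z(c)-\mu(c)\rangle\ge-2\sqrt D$ for all $v$. Then $\langle v,\mu(c)-m_\nu(c)\rangle\le4\sqrt D$ for all $v$.

Choose $m,m'\in\cN_\emptyset$ within $\sqrt D$ of $\mu(c)$ and $m_\nu(c)$, respectively. If they differ, their direction $v$ gives $\|m-m'\|\le6\sqrt D$. The triangle inequality completes the proof. \qed

\medskip
{\it Proposition~\ref{prop:nonlin}.} Fix $B$ with $\rho(B)\ge400D/n$. Write $\mu=\mu(c)$, $\bar\mu_i=\E(\mu_i\mid x_{i,-B})$ and $\xi=\mu-\bar\mu$. Given the columns outside $B$, the set $\cN_B$ and the vector $\bar\mu$ are fixed. The $\xi_i$ are then independent and centered, with ranges of length at most one. Outside an event of probability $e^{D-8D}$, all $m\in\cN_B$ thus satisfy $\langle\xi,\bar\mu-m\rangle\ge-2\sqrt D\|\bar\mu-m\|$. For these $m$,
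$$\|\mu-m\|^2=\|\xi\|^2+2\langle\xi,\bar\mu-m\rangle+\|\bar\mu-m\|^2\ge\|\xi\|^2-4D.$$
Since $\E\|\xi\|^2\ge200D$, Chernoff's bound gives $\|\xi\|^2>100D$ outside an event of probability $e^{-25D}$. There are at most $2^k\le e^D$ sets $B$. So, with probability tending to one, $\|\mu-m\|^2>96D$ for all such $B$ and all $m\in\cN_B$.

If some $\nu\in\cC$ had $S(\nu)\cap B=\emptyset$, Lemmas~\ref{lem:net} and~\ref{lem:loc} would give $m\in\cN_B$ with $\|\mu-m\|^2\le81D$. This proves the first claim. For the second, apply it to $B=\cT\setminus S(\nu)$. We get $V(\cT)<\gamma|\cT|$ whenever $\cC$ is nonempty, which has probability at least $1-\alpha$. Now use Lemma~\ref{lem:max}. \qed

\subsection*{S.4\quad Two auxiliary lemmas}

Assumptions~\ref{as:F}--\ref{as:dim} are in force in S.4 and S.5. Write $\eta=X^\top\beta$ and $\eta_i=x_i^\top\beta$. Let $\E_t$ and $\Var_t$ refer to $Y\sim F_t$.

\begin{lemma}\label{lem:score}
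For each $\varepsilon_0>0$ there is $\bar A<\infty$ with the following property. For each $\varepsilon_1>0$ there are rational $c_1,\dots,c_r$ and rational polynomials $\psi_1,\dots,\psi_r,A$ such that $|A|\le\bar A$ on $[0,1]$ and $\E A(G_{c_0}(\eta))^2\ge\bar I-\varepsilon_0$, and such that for every $t$, with $u=G_{c_0}(t)$,
$$\Var_t\psi(u,Y)\le1,\qquad\Big|\sum_l\psi_l(u)G_{c_l}'(t)-A(u)\Big|\le\varepsilon_1.$$
These choices do not depend on $n$.
\end{lemma}

{\it Proof.} Let $\ell_t$ be the score, so that $\E_t\ell_t=0$ and $\E_t\ell_t^2=I(t)>0$. For bounded $\chi$, the derivative of $\E_t\chi$ is $\E_t(\chi\ell_t)$. This derivative, $\Var_t\chi$ and $I(t)$ are continuous in $t$. Since $\eta$ is uniformly sub-Gaussian, there is $t_*$ with $\E[I(\eta)\I\{|\eta|>t_*\}]\le\varepsilon_0/3$ for all $n$.

Step functions with rational jump points are dense in $L^2(F_t)$. Fix $\varepsilon_2>0$. For each $|t|\le t_*$, approximating a slightly shrunken $\ell_t/\sqrt{I(t)}$ gives a linear combination $\chi$ of indicators $\I\{y>c\}$, with $c$ rational, such that
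$$\Var_t\chi<1,\qquad\E_t(\chi\ell_t)>\sqrt{I(t)}-\varepsilon_2.$$
Both inequalities persist in a neighborhood of $t$. Cover $[-t_*,t_*]$ by finitely many such neighborhoods, with functions $\chi^{(j)}$. Take continuous $\varrho_j\ge0$, compactly supported in them, whose sum is at most one everywhere and equals one on $[-t_*,t_*]$.

Put $\chi_t=\sum_j\varrho_j(t)\chi^{(j)}$ and $\widetilde A(t)=\E_t(\chi_t\ell_t)$. Then $\sup_t\Var_t\chi_t<1$, and $\widetilde A\ge\sqrt I-\varepsilon_2$ on $[-t_*,t_*]$. For small $\varepsilon_2$, we get $\E\widetilde A(\eta)^2\ge\bar I-2\varepsilon_0/3$. Set $\bar A=1+\max|\widetilde A|$.

The coefficients of $\chi_t$ and the function $\widetilde A$ are continuous in $t$ with compact support. Since $G_{c_0}$ is a homeomorphism onto an open interval, they are continuous functions of $u=G_{c_0}(t)$ that extend by zero to $[0,1]$. Approximate them uniformly by rational polynomials. Because each $G_{c_l}'$ is bounded, a close enough approximation has all the stated properties. \qed

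\begin{lemma}\label{lem:pilot}
Fix $C_1$, and let $X$ be independent of the pilot sample. Then $\E_X\{\widehat u_B(X)-G_{c_0}(\eta)\}^2\to0$ in probability, uniformly over $B\subset\cH_1$ with $\|\beta_B\|\le C_1\sqrt{D/n}$.
\end{lemma}

{\it Proof.} Let $u(x)=g(x^\top\theta)$ with $g:\R\to[0,1]$ nondecreasing and $\|\theta\|_0\le k$. Then $u=\int_0^1\I\{u>z\}\,dz$, and likewise for $u^2$. By the counting in Lemma~\ref{lem:net}, these level sets have at most $e^D$ traces on the pilot sample. The same is true after intersecting them with $\{Y>c_0\}$.

With $Z=\I\{Y>c_0\}$, we have $(Z-u)^2=Z-2Zu+u^2$. Since $n_1/D\to\infty$, the empirical risk converges to the population risk uniformly in $u$. The excess risk of $u$ is $\E\{u(X)-G_{c_0}(\eta)\}^2$. The class defining $\widehat u_B$ contains $x\mapsto G_{c_0}(x^\top(\beta-\beta_B))$, whose excess risk is $O(D/n)=o(1)$. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:power}}

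Put $\gamma=q\varepsilon/2$. We show that, with probability tending to one, $S(\nu)$ meets $B$ for all $\nu\in\cC$ and all $B\subset\cT$ with $|B|\ge\gamma s$. Since $\P(\cC=\emptyset)\le\alpha\to0$, this gives $V(\cT)<\gamma s$ with probability tending to one. Lemma~\ref{lem:max} then proves the first assertion. The second follows by applying the first with arbitrarily small $\varepsilon$. Write $d=\|\beta_B\|$.

\medskip
{\it Step 1: large effects.} Let $X'$ be a conditionally independent copy of $X$ given $X_{-B}$, with index $\eta'$. Then $\E(\eta-\eta')^2\ge2\lambda d^2$ and $\E(\eta-\eta')^4=O(d^4)$. By the Cauchy--Schwarz inequality, there is a constant $t_0$ with $\E[(\eta-\eta')^2\I\{|\eta|\vee|\eta'|\le t_0\}]\ge\lambda d^2$. With $c=c_0$, it follows that
\begin{equation}\label{rho-lower}
\rho(B)=\tfrac12\E\{G_{c_0}(\eta)-G_{c_0}(\eta')\}^2\ge\tfrac12\lambda d^2\min_{|t|\le t_0}G_{c_0}'(t)^2.
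\end{equation}
Proposition~\ref{prop:nonlin} therefore handles every $B$ with $d\ge C_1\sqrt{D/n}$, for a suitable constant $C_1$.

\medskip
{\it Step 2: choice of a statistic.} Suppose now that $d<C_1\sqrt{D/n}$, so that $d\to0$. By \eqref{signal},
\begin{equation}\label{d-lower}
\frac{\lambda\bar Ind^2}2\ge(1+\varepsilon)^2|B|\log(p/s)\to\infty,\qquad nd\ge C_*\sqrt\gamma\,k\log(np).
\end{equation}
Take the rule of Lemma~\ref{lem:score}. We will choose $\varepsilon_0$, then $\varepsilon_1$, then $K$, all independent of $n$ and $B$. The rule is thus among the first $n$ rules for large $n$. Constants $C$ may depend on $\bar A$, but not on $\varepsilon_1$ or $K$. Constants $C'$ and $c'$ may depend on the whole rule. None of them depends on $C_*$.

Choose $h$ with $2^{h-1}<\sqrt nd\le2^h$, and a net point $b$ with $\|b-\beta_B\|\le2d/K$. Let $W$ be the resulting statistic \eqref{local}. It does not depend on the candidate $\nu$.

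Condition on a pilot sample for which the error in Lemma~\ref{lem:pilot} is below a suitable deterministic sequence tending to zero. Then $\widehat u_i$ is a fixed function of $x_{i,-B}$. All bounds below hold with probability tending to one, simultaneously over the at most $2^s$ sets $B$. In particular, a sum over $\cI$ of i.i.d.\ terms with sub-exponential norm at most $C'd^2$ is within $o(nd^2)$ of its mean. This follows from Bernstein's inequality with $\tau=(s/n)^{1/4}$, because $s=o(n)$. Note also that $|\cI|=(1-o(1))n$.

\medskip
{\it Step 3: the value of the program.} Let $U$ be $X^\top b$ truncated at $\pm K\|b\|/(2\bar A)$. Put
$$\xi=U-\E(U\mid X_{-B}),\qquad\xi^0=X^\top b-\E(X^\top b\mid X_{-B}).$$
The fourth moment of $X^\top b$ gives $\E(\xi-\xi^0)^2\le Cd^2/K^2$. The vector with entries $w_i^*=A(\widehat u_i)\xi_i$ is feasible in \eqref{program}. Write $A_X=A(\widehat u_B(X))$, which is a function of $X_{-B}$. At $w^*$, each observation contributes to the first two terms of $Q$ an amount with mean
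\begin{align*}
\E\big[A_X^2(\xi\xi^0-\xi^2/2)\big]&=\tfrac12\E\big[A_X^2(\xi^0)^2\big]-\tfrac12\E\big[A_X^2(\xi-\xi^0)^2\big]\\
&\ge\big\{\tfrac12\lambda(\bar I-\varepsilon_0)-C/K-o(1)\big\}d^2.
\end{align*}
Here we used Assumption~\ref{as:X} and Lemmas~\ref{lem:score} and~\ref{lem:pilot}.

Given the columns outside $B$, the set $\cN_B$ is fixed. The variables $w_i^*\psi_l(\widehat u_i)$ are then independent, centered and bounded by $C'd$. Apply Hoeffding's inequality to each of the at most $e^{2D}$ differences in $\Delta_B$, which have length at most $K\sqrt D$. Since $2^s\le e^D$, the total imbalance of $w^*$ is at most $C'dD$. Hence
\begin{equation}\label{value}
Q(w)\ge Q(w^*)\ge\big\{\tfrac12\lambda(\bar I-\varepsilon_0)-C/K-o(1)\big\}nd^2-C'dD.
\end{equation}
Moreover, $Q(w)\ge Q(0)=0$ and $\Delta_B\ge0$ imply
\begin{equation}\label{wnorm}
\|w\|\le2\bar A\Big\{\sum_{i\in\cI}(x_i^\top b)^2\Big\}^{1/2}\le C\sqrt n\,d.
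\end{equation}

\medskip
{\it Step 4: the shift in the mean.} Suppose that $\nu\in\cC$ and $S(\nu)\cap B=\emptyset$. Let $\E_*$ denote $\E_\nu$ for the true model. Define
$$v^l=(w_i\psi_l(\widehat u_i))_{i\in\cI},\qquad\widetilde\mu^l=(G_{c_l}(\eta_i-x_i^\top\beta_B))_{i\in\cI}.$$
Then
\begin{equation}\label{shift}
\E_*W-\E_\nu W=\sum_l\langle v^l,\mu(c_l)-\widetilde\mu^l\rangle+\sum_l\langle v^l,\widetilde\mu^l-m_\nu(c_l)\rangle.
\end{equation}
Both $\widetilde\mu^l$ and $m_\nu(c_l)$ lie in $\cM_B$. Since $G_{c_l}'$ is bounded and $\sqrt nd\le C_1\sqrt D$, we have $\|\widetilde\mu^l-\mu(c_l)\|\le C_2\sqrt D$, with $C_2$ independent of $K$. Take $K\ge C_2+10$. By Lemmas~\ref{lem:net} and~\ref{lem:loc}, the vector $m_\nu(c_l)-\widetilde\mu^l$ is a convex combination of differences that appear in $\Delta_B$. The second sum in \eqref{shift} is therefore at least $-\sum_l\Delta_B(v^l)$.

The first sum equals $\sum_iw_iA(\widehat u_i)x_i^\top b+\langle w,e\rangle$, where
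$$e_i=\Big\{\sum_l\psi_l(\widehat u_i)\int_0^1G_{c_l}'(\eta_i-zx_i^\top\beta_B)\,dz-A(\widehat u_i)\Big\}x_i^\top\beta_B+A(\widehat u_i)\,x_i^\top(\beta_B-b).$$
The expression in braces is bounded by $C'$. Uniformly in $B$, both $\widehat u_i-G_{c_0}(\eta_i)$ and $x_i^\top\beta_B$ tend to zero in probability. Also, $\eta_i$ is tight and $G_{c_l}'$ is continuous. By Lemma~\ref{lem:score}, the expression in braces thus has $L^4$ norm at most $\varepsilon_1+o(1)$. The Cauchy--Schwarz inequality gives $\E e_i^2\le C\{\varepsilon_1+1/K+o(1)\}^2d^2$. Concentration of $\|e\|^2$ and \eqref{wnorm} now yield
\begin{equation}\label{mean}
\E_*W-\E_\nu W\ge Q(w)+\tfrac12\|w\|^2-C\{\varepsilon_1+1/K+o(1)\}nd^2.
\end{equation}

\medskip
{\it Step 5: the normalizing constant.} Write $m_{il}$ for the $i$-th entry of $m_\nu(c_l)$. Under $\nu$, the variance of $\psi(\widehat u_i,Y_i)$ is
$$\sum_{l,l'}\psi_l(\widehat u_i)\psi_{l'}(\widehat u_i)\{\min(m_{il},m_{il'})-m_{il}m_{il'}\}.$$
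This is a Lipschitz function of $(\widehat u_i,m_{i1},\dots,m_{ir})$. By Lemma~\ref{lem:score}, its value at $(G_{c_0}(\eta_i),G_{c_1}(\eta_i),\dots,G_{c_r}(\eta_i))$ is at most one.

Lemma~\ref{lem:pilot} and Hoeffding's inequality give $\sum_i|\widehat u_i-G_{c_0}(\eta_i)|=o(n)$. Lemma~\ref{lem:loc} gives $\sum_i|m_{il}-G_{c_l}(\eta_i)|\le8\sqrt{nD}=o(n)$. Since $\|w\|_\infty\le C'd$, the variance of $W$ under $\nu$ is at most $\|w\|^2+o(nd^2)$.

A centered variable $U$ with $|U|\le z$ satisfies $\log\E e^U\le e^z\Var(U)/2$. Each term of $W$ is bounded by $C'd\to0$. Hence, uniformly in $\nu$,
\begin{equation}\label{cgf}
\log\E_\nu e^W\le\E_\nu W+\tfrac12\|w\|^2+o(nd^2).
\end{equation}

\medskip
{\it Step 6: conclusion.} Let $\tau=\{\log(p/s)\}^{-1/4}$. Given a design for which \eqref{wnorm} holds, Hoeffding's inequality and \eqref{d-lower} give
$$\P(W-\E_*W<-\tau nd^2)\le\exp(-c'\tau^2nd^2)=o(2^{-s}).$$
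Combine this with \eqref{value}, \eqref{mean} and \eqref{cgf}. Choose $\varepsilon_0$ small, then $\varepsilon_1$ small, then $K$ large. For large $n$,
$$W-\log\E_\nu e^W\ge(1-\varepsilon/4)\frac{\lambda\bar Ind^2}2-C'dD.$$
We have $D\le2k\log(np)+o(\sqrt n)$, so \eqref{d-lower} gives $dD\le\{2/(C_*\sqrt\gamma)+o(1)\}nd^2$. For $C_*$ large, therefore,
\begin{equation}\label{evidence}
W-\log\E_\nu e^W\ge(1-\varepsilon/2)\frac{\lambda\bar Ind^2}2.
\end{equation}

On the other hand, the index $a$ of the rule is fixed, and $h=O\{\log(nd^2)\}$. Also $\log(1/\alpha)=o\{s\log(p/s)\}$, because $s\log(p/s)\ge\log p$ when $p/s\ge e$. Using $|B|\ge\gamma s$ and \eqref{d-lower}, we find
$$\log\frac1{\alpha\omega_W}\le|B|\log\frac{6eKp}{|B|}+o(nd^2)\le\{(1+\varepsilon)^{-2}+o(1)\}\frac{\lambda\bar Ind^2}2.$$
Since $(1+\varepsilon)^{-2}<1-\varepsilon/2$, inequality \eqref{evidence} gives $\omega_We^W/\E_\nu e^W>1/\alpha$. This contradicts $\nu\in\cC$. \qed

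\subsection*{S.6\quad Proof of Theorem~\ref{thm:const}}

Both lower bounds use disjoint blocks of $N$ coordinates. One signal is placed in each block, at independent uniform locations $J_l$. Let $\pi_l$ be the posterior probability of the true value of $J_l$, given the data and the other locations. For any functions $\phi_j\in[0,1]$ of the data and any $\tau>0$,
\begin{equation}\label{post}
\E\sum_l\phi_{J_l}\le\tau\,\E\sum_j\phi_j+\sum_l\P(\pi_l>\tau).
\end{equation}
Indeed, conditioning on the data and the other locations shows that $\E[\phi_{J_l}\I\{\pi_l\le\tau\}]$ is at most $\tau$ times the expected sum of $\phi_j$ over block $l$. Any randomization used by a procedure is counted as data.

For Theorem~\ref{thm:const}, rescale so that $\lambda=1$. Take $s$ blocks of size $N=\lfloor p/s\rfloor$, and let $b$ be the common signal size. Fix a block $l$ and the other locations. Let $\Lambda_j$ be the likelihood ratio of a signal at $j$ against no signal in the block. Let $\bar\Lambda$ be its average over the block. Then $\pi_l=\Lambda_{J_l}/(N\bar\Lambda)$.

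The law of the data has density $\bar\Lambda$ with respect to the law with no signal in the block. Hence $\P(\bar\Lambda\le N^{-\varepsilon/2})\le N^{-\varepsilon/2}$. Both models are exponential families with $I(t)\le I(0)$. So $\log\Lambda_{J_l}$ is a sum of $n$ i.i.d.\ terms with mean at most $I(0)b^2/2$ and variance $O(b^2)$. It follows that
$$\log\Lambda_{J_l}\le(1-\varepsilon)^2\log(p/s)+O_P(\sqrt{\log N}),$$
and $\P(\Lambda_{J_l}>N^{1-\varepsilon})\to0$. Thus $\P(\pi_l>N^{-\varepsilon/2})\to0$. By symmetry, this probability does not depend on $l$.

Fix $M>1$, and apply \eqref{post} with $\phi_j=\I\{j\in\Hhat,\ |\Hhat|\le Ms\}$. The average power is at most $\P(|\Hhat|>Ms)+o(1)$. On that event $\mathrm{FDP}\ge1-1/M$, so its probability is at most $qM/(M-1)+o(1)$. Let $M\to\infty$. \qed

\subsection*{S.7\quad Proof of Theorem~\ref{thm:price}}

The assumptions give $p\ge k\ge sn^c$. Let $\cT=\{1,\dots,s\}$ and $k_0=k-s$, so that $k_0\ge k/2$ for large $n$. Among the other coordinates, take $k_0$ blocks of size $N=\lfloor p/k\rfloor\ge p^c/2$. Let $\theta$ be the unit vector equal to $k_0^{-1/2}$ at the locations $J_l$. For a small $\delta_0\in(0,1)$, put
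$$t=\theta^\top x,\qquad u=s^{-1/2}\sum_{j\in\cT}x_j,\qquad a^2=\delta_0\frac{k\log p}n,\qquad d=\delta_0a^2.$$
Code the response as $y=\pm1$, and let $G(z)=\tanh(z/2)$. All densities below are taken with respect to the product of $N(0,\bm I_p)$ and the uniform law on $\{\pm1\}$.

The law $P_\theta$ with density $1+yG(at+du)$ is a logistic model of the kind in the theorem, with $\delta=\delta_0^2$. Let $\bar u=u\I\{|u|\le1/a\}$, and let $\bar P_\theta$ have density
$$\mathsf p_\theta=1+yG(at+d\bar u).$$
Since $a^2\le n^{-c}$, the total variation distance between the $n$-fold products of $P_\theta$ and $\bar P_\theta$ is at most $n\P(|u|>1/a)\to0$. Fix $M=\lceil6/c^2\rceil$ and $m=\lceil4/c\rceil$. Constants $C$ depend only on $c$, and $\varphi$ is the standard normal density.

\medskip
{\it Step 1: a model in which $\cT$ is null.} Choose a nonzero smooth function $h$ supported in $[-1,1]$, with $|h'|\le1/4$ and $\int t^ih\varphi=0$ for $0\le i<M$. Put $H_a(t)=G(at)/a+h(t)$. For small $a$, the function $aH_a$ is smooth and increasing, with values in $(-1,1)$. As $a\to0$, $H_a$ converges uniformly on $[-2,2]$ to $H_0(t)=t/2+h(t)$.

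The $2M$ functions $t^i$ and $t^iH_0$, $0\le i<M$, are linearly independent on $[-2,2]$. To see this, suppose that $R_1+R_2H_0=0$ for polynomials $R_1,R_2$. Then $R_1+tR_2/2$ vanishes on $[1,2]$, and hence everywhere. So $R_2h=0$, which forces $R_1=R_2=0$.

For small $a$, the Gram matrix of the functions $t^i$ and $t^iH_a$, with weight $(2-|t|)_+\varphi(t)$, thus has a bounded inverse. Multiplying suitable linear combinations of them by $(2-|t|)_+$ gives functions $\chi_0,\dots,\chi_{M-1}$ with
$$\int t^i\chi_j\varphi=0,\qquad\int t^iH_a\chi_j\varphi=\I\{i=j\},\qquad0\le i,j<M.$$
They are bounded and Lipschitz, uniformly in $a$. Define
$$\kappa_j(u)=\frac1a\int t^j\{G(at+d\bar u)-G(at)\}\varphi(t)\,dt,\qquad r(t,u)=1+\sum_{j<M}\kappa_j(u)\chi_j(t).$$
We have $|\kappa_j(u)|\le C\delta_0a|\bar u|\le C\delta_0$. So $1/2\le r\le3/2$ for small $\delta_0$. Let $Q_\theta$ have density
$$\mathsf q_\theta=r(t,u)\{1+yaH_a(t)\}.$$
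Under $Q_\theta$, the covariates have density $r$, and $\P(y=1\mid x)=\{1+aH_a(\theta^\top x)\}/2$. Hence $Q_\theta\in\mathcal P_k$, and its non-nulls are the $J_l$. Direct substitution shows that
\begin{equation}\label{moments}
\int t^i(\mathsf q_\theta-\mathsf p_\theta)\varphi(t)\,dt=0\qquad\text{for all $u$, $y$ and $0\le i<M$.}
\end{equation}
Both densities are at most $3$. Their logarithms are Lipschitz in $t$, with constant $Ca(1+|u|)$.

\medskip
{\it Step 2: the locations cannot be learned.} Consider any experiment that draws $\theta$ and then at most $n$ independent observations, some prescribed ones from $Q_\theta$ and the rest from $\bar P_\theta$. For a set $\mathcal B$ of blocks, let $\pi_{\mathcal B}$ be the posterior probability of their true locations, given the data and the other locations. Write $\mathcal L_\theta$ for the likelihood. By Jensen's inequality,
$$(N^{|\mathcal B|}\pi_{\mathcal B})^m=\big\{\operatorname{avg}_{\theta'}\mathcal L_{\theta'}/\mathcal L_\theta\big\}^{-m}\le\operatorname{avg}_{\theta'}(\mathcal L_\theta/\mathcal L_{\theta'})^m.$$
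The average is over the $\theta'$ that agree with $\theta$ outside $\mathcal B$. They satisfy $\|\theta-\theta'\|^2\le2|\mathcal B|/k_0$.

Let $\Lambda$ be the log likelihood ratio of $\theta$ against $\theta'$ for one observation. Then $\E_{\theta'}e^\Lambda=1$ and $|\Lambda|\le Ca(1+|u|)|x^\top(\theta-\theta')|$. Expand $e^{(m+1)\Lambda}-1-(m+1)(e^\Lambda-1)$ to second order. For small $a$, this gives
$$\E_\theta e^{m\Lambda}=\E_{\theta'}e^{(m+1)\Lambda}\le1+C\,\E_{\theta'}\big[\Lambda^2e^{(m+1)|\Lambda|}\big]\le1+Ca^2\|\theta-\theta'\|^2.$$
The last step uses the bound $3$ on the densities, and the fact that $u$ and $x^\top(\theta-\theta')$ are Gaussian under the reference measure. Multiplying over the observations, we get
$$\E(N^{|\mathcal B|}\pi_{\mathcal B})^m\le p^{C\delta_0|\mathcal B|}\le N^{|\mathcal B|/2}$$
for small $\delta_0$ and large $n$. Jensen's and Markov's inequalities now give
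\begin{equation}\label{posterior}
\E\pi_{\mathcal B}\le N^{-|\mathcal B|/2},\qquad\P(\pi_l>N^{-1/4})\le N^{-m/2}=O(p^{-2}).
\end{equation}

\medskip
{\it Step 3: the two mixtures are indistinguishable.} Pass from the mixture of $\bar P_\theta^{\otimes n}$ to the mixture of $Q_\theta^{\otimes n}$ by changing the law of one observation at a time. At each step, the other $n-1$ observations form an experiment as in Step 2. Let $\theta,\theta'$ be independent draws from the posterior given these observations, and put $\Gamma_\theta=\mathsf q_\theta-\mathsf p_\theta$. Twice the total variation distance for this step equals
$$\E\big\|\E(\Gamma_\theta\mid\text{other observations})\big\|_{L^1}\le\big(\E\langle\Gamma_\theta,\Gamma_{\theta'}\rangle_{L^2}\big)^{1/2}.$$

By \eqref{moments}, for each $(u,y)$ the Hermite expansion of $\Gamma_\theta$ in $t$ has no term of degree below $M$. Under the reference measure, $\theta^\top x$ and $\theta'^\top x$ are standard normal with correlation $\theta^\top\theta'\in[0,1]$, and they are independent of $(u,y)$. Hence
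$$\langle\Gamma_\theta,\Gamma_{\theta'}\rangle_{L^2}\le9(\theta^\top\theta')^M.$$

The overlap $\theta^\top\theta'$ is the fraction of blocks on which the two draws agree. The probability that they agree on all of $\mathcal B$ is the expected sum of the squared posterior probabilities of the locations in $\mathcal B$. By Jensen's inequality, this can only increase when the other locations are revealed. So it is at most $\E\pi_{\mathcal B}\le N^{-|\mathcal B|/2}$.

Expand $(\theta^\top\theta')^M$ as a sum over sequences of $M$ blocks. Each entry either repeats an earlier one, in at most $M$ ways, or is new and contributes a factor $N^{-1/2}$. Thus
$$\E(\theta^\top\theta')^M\le(M/k_0+N^{-1/2})^M\le Cn^{-c^2M/2}\le Cn^{-3}.$$
Summing over the $n$ steps, the two mixtures are at total variation distance $O(n^{-1/2})$.

\medskip
{\it Step 4: conclusion.} Under the mixture of $Q_\theta^{\otimes n}$, apply \eqref{post} with $\phi_j=\I\{j\in\Hhat\}/(|\Hhat|\vee1)$ and $\tau=N^{-1/4}$. By \eqref{posterior}, the expected proportion of true discoveries tends to zero. Therefore
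$$\P(\Hhat\ne\emptyset)=\E(\mathrm{FDP})+o(1)\le q+o(1).$$
By Step 3, the same bound on $\P(\Hhat\ne\emptyset)$ holds under the mixture of $P_\theta^{\otimes n}$. It then holds for at least one $\theta$. \qed

\begin{thebibliography}{99}\small

\bibitem[Abraham et al.(2024)]{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\it Ann. Statist.} 52.

\bibitem[Arias-Castro and Chen(2017)]{AC} Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. {\it Electron. J. Stat.} 11.

\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} 27.

\bibitem[Balabdaoui et al.(2019)]{BDJ} Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. {\it Bernoulli} 25.

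\bibitem[Barber and Cand\`es(2015)]{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. {\it Ann. Statist.} 43.

\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\it J. R. Stat. Soc. B} 57.

\bibitem[Benjamini and Yekutieli(2001)]{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\it Ann. Statist.} 29.

\bibitem[Bickel(1982)]{Bickel} Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10.

\bibitem[Cai and Guo(2017)]{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.} 45.

\bibitem[Cand\`es et al.(2018)]{MX} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. {\it J. R. Stat. Soc. B} 80.

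\bibitem[Dai et al.(2023a)]{DSa} Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023a). False discovery rate control via data splitting. {\it J. Amer. Statist. Assoc.} 118.

\bibitem[Dai et al.(2023b)]{DSb} Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023b). A scale-free approach for false discovery rate control in generalized linear models. {\it J. Amer. Statist. Assoc.} 118.

\bibitem[Devroye and Lugosi(2001)]{DL} Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Diakonikolas et al.(2017)]{DKS} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. {\it Proc. FOCS}.

\bibitem[Eftekhari et al.(2021)]{EBR} Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. {\it J. Mach. Learn. Res.} 22.

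\bibitem[Fithian and Lei(2022)]{FL} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\it Ann. Statist.} 50.

\bibitem[Genovese and Wasserman(2006)]{GW} Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. {\it J. Amer. Statist. Assoc.} 101.

\bibitem[Goeman and Solari(2011)]{GS} Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. {\it Statist. Sci.} 26.

\bibitem[Gu et al.(2026)]{Gu} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\bibitem[Hirshberg and Wager(2021)]{HW} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. {\it Ann. Statist.} 49.

\bibitem[Huang and Janson(2020)]{HJ} Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. {\it Ann. Statist.} 48.

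\bibitem[Javanmard and Javadi(2019)]{JJ} Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. {\it Electron. J. Stat.} 13.

\bibitem[Ma et al.(2021)]{MCL} Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. {\it J. Amer. Statist. Assoc.} 116.

\bibitem[Neykov et al.(2016)]{NLC} Neykov, M., Liu, J. S. and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. {\it J. Mach. Learn. Res.} 17.

\bibitem[Sawaya et al.(2024)]{SUI} Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\it Ann. Statist.} 48.

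\bibitem[Vershynin(2018)]{Versh} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

\bibitem[Vovk and Wang(2021)]{VW} Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. {\it Ann. Statist.} 49.

\bibitem[Wasserman et al.(2020)]{WRB} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. {\it Proc. Natl. Acad. Sci.} 117.

\bibitem[Wu et al.(2026)]{WYJ} Wu, Y., Yuan, P. and Jiang, B. (2026). Bi-Gaussian mirrors for false discovery rate control. arXiv:2604.24056.

\bibitem[Xing et al.(2023)]{GM} Xing, X., Zhao, Z. and Liu, J. S. (2023). Controlling false discovery rate using Gaussian mirrors. {\it J. Amer. Statist. Assoc.} 118.

\bibitem[Zhang(2026)]{Zhang} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\bibitem[Zhao and Xing(2022)]{ZX} Zhao, Z. and Xing, X. (2022). On the testing of multiple hypothesis in sliced inverse regression. arXiv:2210.05873.

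\end{thebibliography}

\end{document}
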